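\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand\bN{\mathbb{N}}
\newcommand\U{\mathsf{U}}
\newcommand\hole{{?}}
\newcommand\ceq{\coloneqq}
\newcommand\sle{\subseteq}
\newcommand\cst[1]{\mathsf{#1}}
\newcommand\EXP{\textup{EXPTIME}}
\newcommand\NEXP{\textup{NEXPTIME}}
\DeclareMathOperator\imax{imax}
\DeclareMathOperator\supp{supp}

\begin{document}
\title{Reconstructing Universe Levels\\ in Lean's Core Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconstructing Universe Levels in Lean's Core Calculus}
\institute{}
\maketitle

\begin{abstract}
A library that is translated to Lean must be given universe levels, and
its constants must be given level parameters. We study the problem of
reconstructing these annotations when only some of them are known. We
work in the core of Lean's type theory (products, universes, and
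universe-polymorphic axioms and definitions), where type checking is
decidable. We prove that reconstruction is undecidable, and that it
becomes decidable when the parameter lists of the axioms are known. We
also prove that solving equations between Lean levels is \EXP-complete,
and \NEXP-complete when the unknown levels may themselves be
instantiated, and that a solvable equation may have no minimal complete
set of unifiers.
\end{abstract}

\section{Introduction}

Proof assistants based on dependent type theory arrange their types in a
hierarchy of universes, and use universe polymorphism so that a
definition need not be repeated at each level. They do this in different
ways, which is an obstacle to sharing proofs between them. Rocq attaches
to each constant a set of constraints on its level variables
\cite{sozeau14}. Lean has no such constraints. Instead, it has a rich
language of level expressions, including an operator $\imax$ that lets a
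single definition range over both propositions and types
\cite{carneiro19}.

With the aim of sharing proofs, Blanqui and Vaishnav recently proposed
an encoding of a large part of Lean in the logical framework Dedukti
\cite{blanqui26}. Its main ingredient is a rewrite system for comparing
two given levels, based on a normal form due to G\'eran \cite{geran26}.
A translation into Lean meets a harder problem, since most levels are
not given. Some constants come from the target library and have a fixed
signature. For the others, one has to find how many level parameters
they take, which levels occur in them, and how each of their occurrences
is instantiated. Existing tools make these choices without polymorphism
\cite{thire20}, or with a partial algorithm for levels without $\imax$
\cite{felicissimo24}. It is natural to ask for a complete algorithm.

This paper shows that there is none: level reconstruction from partial
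annotations is undecidable (Theorem~\ref{th-undec}). This holds in a
core calculus without inductive types, recursion or proof irrelevance,
where levels are only quantified at the top of declarations and type
checking is decidable. We also locate the difficulty. If the parameter
lists of the axioms are known, the problem is decidable, even when all
levels and the parameter lists of all definitions are missing
(Theorem~\ref{th-dec}). On the way, we determine the exact complexity of
solving equations between Lean levels (Theorem~\ref{th-complexity}).

All proofs are given in full. The proof of Theorem~\ref{th-complexity}
is placed after the references.

\subsection{Universe levels}

Lean's levels are given by the grammar
\[ l=\alpha\mid 0\mid l+1\mid\max(l,l)\mid\imax(l,l) \]
where $\alpha$ is a level variable. A valuation $\xi$ maps level
variables to $\bN$, and $l(\xi)$ is the value of $l$ under $\xi$, with
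$\imax(i,0)=0$ and $\imax(i,j)=\max(i,j)$ for $j>0$. This value is
monotone in $\xi$. We write $l\simeq l'$ and $l\le l'$ when the
corresponding relation holds under all valuations. An inequation
$l\le l'$ is the same as the equation $\max(l,l')\simeq l'$. Numerals
and $l+n$ abbreviate iterated successors, and the maximum of an empty
family of levels is $0$.

We will often guard a level by a list of levels:
\[ l\lhd k_1\dots k_r=\imax(\dots\imax(\imax(l,k_r),k_{r-1})\dots,k_1). \]
If all the $k_i$ are positive, its value is $\max(l,k_1,\dots,k_r)$.
Otherwise it is $\max(k_1,\dots,k_j)$, where $k_{j+1}$ is the first
guard with value $0$.

\subsection{Lean's core calculus}

The terms of the core calculus are
\[ t=x\mid c[\vec l]\mid\U l\mid\lambda x\!:\!t,t\mid t\,t\mid\Pi x\!:\!t,t. \]
A library is a list of axioms $c[\vec\alpha]:A$ and definitions
$c[\vec\alpha]:A\ceq t$. A declaration may only mention earlier
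constants and its own level parameters $\vec\alpha$. The typing rules
are those of a Pure Type System (PTS) \cite{barendregt92} in which
$\U l:\U(l+1)$, a product from $\U l$ to $\U l'$ has type
$\U(\imax(l,l'))$, and $c[\vec l]:A[\vec\alpha/\vec l]$. The conversion
$\equiv$ is the untyped congruence generated by $\beta$-reduction, the
unfolding of definitions ($\delta$-reduction) and $\simeq$. A library is
well-formed if each declared type has a sort and each body has its
declared type. This is the system $\Lambda_U$ with polymorphic constants
of \cite{blanqui26}, without inductive types, $\eta$-rules and proof
irrelevance.

If we take levels modulo $\simeq$ and regard each $c[\vec l]$ as a
constant of its own, we get a functional PTS with definitions in which
every sort has a type and every product is allowed. We use the following
standard facts \cite{barendregt92,severi94}.

\begin{description}
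\item[(F1)] Reduction is confluent and preserves typing. Types are
  unique modulo $\equiv$, and typing is stable under level substitution.
\item[(F2)] A typable term can be normalized by first unfolding all
  definitions and then $\beta$-reducing. Indeed, after unfolding and
  evaluating levels, we get a term of Luo's calculus ECC, which is
  strongly normalizing \cite{luo90}.
\item[(F3)] Well-formedness is decided by the usual checker
  \cite{jutting93}. It infers types by recursion on terms, normalizes
  them to find sorts and products, and tests conversion by comparing
  normal forms. It only normalizes typable terms.
\item[(F4)] A library is well-formed iff the library obtained by putting
  all its types and bodies in $\delta$-normal form is. Indeed, an
  instance of a well-formed definition is convertible to its unfolding
  and has the same types.
\end{description}

\subsection{Level reconstruction}

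\begin{definition}[Drafts]
  A draft is a library in which levels may contain holes $\hole$, and in
  which the parameter lists of some constants are erased. Such a
  constant is written $c[*]$ both in its declaration and at each of its
  occurrences, and its declaration contains no level variable.

  A completion of a draft is a well-formed library obtained by choosing
  the erased parameter lists, a level for each hole, and a list of
  levels for each occurrence $c[*]$. Level reconstruction is the problem
  of deciding whether a draft has a completion.
\end{definition}

Holes are anonymous and are filled independently. For instance, the draft
\[ \cst{arr}[*]:\U\hole\to\U\hole\to\U\hole\ceq
   \lambda A\!:\!\U\hole,\lambda B\!:\!\U\hole,A\to B \]
has a completion with
$\cst{arr}[\alpha\beta]:\U\alpha\to\U\beta\to\U(\imax(\alpha,\beta))$.

\subsection{Level equations}

A hole in a declaration with $r$ parameters stands for a function of $r$
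levels, which later declarations may apply to various arguments. So we
define level expressions by extending the grammar of levels with
$X(e_1,\dots,e_r)$, where $X$ is an unknown of arity $r$. A system is a
finite set of equations between expressions. A solution assigns to each
unknown of arity $r$ a level over $r$ formal parameters, so that the two
sides of each equation become equivalent modulo $\simeq$.

A system is first-order if each unknown is only applied to the list of
all the level variables of the system. We then omit this list.
First-order systems are those that arise from a single declaration when
the earlier ones are complete. Solving them is unification modulo
$\simeq$, with the level variables as free constants.

\section{Reconstruction overview}

Our results on decision problems are the following.

\begin{center}
\begin{tabular}{l@{\quad}l}
  \hline
  Problem & Status\\
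  \hline
  Equivalence of two levels & coNP-complete\\
  Solvability of first-order systems & \EXP-complete\\
  Solvability of arbitrary systems & \NEXP-complete\\
  Reconstruction, parameter lists of axioms known & decidable\\
  Reconstruction for arbitrary drafts & undecidable\\
  \hline
\end{tabular}
\end{center}

Equivalence is a question of Presburger arithmetic. Solvability does not
reduce to it in the obvious way, because a solution has to be a level.
For instance, the system $X\le 1$, $\imax(\alpha,X)=\alpha$ has the
numerical solution $\min(\alpha,1)$ for every value of $\alpha$, and no
other, but no level computes this function. Our first step is therefore
to characterize the functions computed by levels
(Section~\ref{sec-tables}).

The last two lines of the table differ because of the way constants are
compared. Two instances of a definition are compared by unfolding them,
and this allows us to bound the number of parameters that a definition
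needs (Section~\ref{sec-dec}). Two instances of an axiom are convertible
only if their arguments agree. One conversion test then imposes a
condition on every parameter, however many there are. We use such
conditions to force the parameters to form a chain whose length is the
quotient of two unknown numbers (Section~\ref{sec-undec}).

\section{Tables for universe levels}\label{sec-tables}

Fix a finite set $V$ of level variables. The support $\supp\xi$ of a
valuation is the set of variables on which it is positive, and $1_G$ is
the valuation equal to $1$ on $G$ and to $0$ elsewhere.

\begin{definition}[Tables]
  A table has one row for each $G\sle V$. The row $G$ consists of a
  number $\kappa(G)\in\bN$ and, for each $\alpha\in V$, a coefficient
  $\nu(G,\alpha)\in\bN\cup\{-\infty\}$, such that:
  \begin{description}
  \item[(T1)] $\nu(G,\alpha)+1\le\kappa(G)$, and $\nu(G,\alpha)=-\infty$
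    if $\alpha\notin G$.
  \end{description}
  It denotes the function
  $f(\xi)=\max(\kappa(G),\max_\alpha(\xi(\alpha)+\nu(G,\alpha)))$, where
  $G=\supp\xi$.
\end{definition}

A table can be recovered from its function. We have $\kappa(G)=f(1_G)$
and, for $\alpha\in G$, the coefficient $\nu(G,\alpha)$ is the limit of
$f(1_G[\alpha\mapsto m])-m$ as $m$ grows. Hence one function is below
another iff its table is below the other entry by entry. Note also that
$f(\xi)=0$ iff $\kappa(\supp\xi)=0$.

Every level $l$ over $V$ has a table $(\kappa_l,\nu_l)$, which is
computed row by row. Call null the row with $\kappa=0$ and all
coefficients $-\infty$.
\begin{itemize}
\item All the rows of $0$ are null. The row $G$ of $\alpha$ is null if
  $\alpha\notin G$. Otherwise it has $\kappa(G)=1$, $\nu(G,\alpha)=0$
  and no other finite coefficient.
\item The successor adds $1$ to all entries, and $\max$ acts entry by
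  entry.
\item The row $G$ of $\imax(l,l')$ is null if $\kappa_{l'}(G)=0$, and is
  the row $G$ of $\max(l,l')$ otherwise.
\end{itemize}
For a substitution instance $k=l[\vec\delta/\vec l]$, let
$G'=\{\delta_i\mid\kappa_{l_i}(G)>0\}$. Then
\begin{equation}\label{eq-comp}
\begin{split}
  \kappa_k(G)&=\max\bigl(\kappa_l(G'),\max\nolimits_i(\kappa_{l_i}(G)+\nu_l(G',\delta_i))\bigr),\\
  \nu_k(G,\alpha)&=\max\nolimits_i\bigl(\nu_{l_i}(G,\alpha)+\nu_l(G',\delta_i)\bigr),
\end{split}
\end{equation}
where an empty maximum of entries is $-\infty$. Finally, $\imax(l,l')$
vanishes exactly when $l'$ does. So, by induction, either a level never
vanishes, or there is a set $Z\sle V$ such that it vanishes at $\xi$ iff
$Z\cap\supp\xi=\emptyset$. We call $Z$ its zero set.

Not every table comes from a level. To see which do, define the set
$L_G(l)$ of variables that are live in $l$ at $G$. We take
$L_G(\alpha)=\{\alpha\}$, and $L_G(\imax(l,l'))=L_G(l')$ if
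$\kappa_{l'}(G)=0$. In all other cases, we take the union of the live
variables of the arguments.

\begin{lemma}\label{lem-live}
  \textup{(a)} If $\supp\xi=G$ and $\xi'$ agrees with $\xi$ on $L_G(l)$,
  then $l(\xi')=l(\xi)$.
  \textup{(b)} If $\beta\in L_G(l)$ and $G\sle\supp\xi'$, then
  $l(\xi')\ge\xi'(\beta)$.
\end{lemma}

\begin{proof}
  By induction on the level. The only case that is not immediate is
  $\imax(l,l')$. If $\kappa_{l'}(G)=0$, then (a) holds because
  $l'(\xi')=l'(\xi)=0$, and (b) holds because $\imax(l,l')\ge l'$.
  Otherwise, (a) follows from the induction hypothesis for both
  arguments. For (b), we have $l'(\xi')\ge l'(1_G)>0$, so $\imax$ acts
  as $\max$ at $\xi'$.\qed
\end{proof}

\begin{theorem}\label{th-tables}
  A table is the table of a level iff, for all $G\sle H\sle V$:
  \begin{description}
  \item[(T2)] the row $G$ is below the row $H$;
  \item[(T3)] if $\nu(G\cup\{\beta\},\beta)=-\infty$ for all
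    $\beta\in H-G$, then the row $H$ is below the row $G$.
  \end{description}
\end{theorem}

\begin{proof}
  The table of a level satisfies (T2) by monotonicity. Under the
  hypothesis of (T3), no variable of $H-G$ is live at $G$, by
  Lemma~\ref{lem-live}(b). By (a), the value of the level at a valuation
  with support $H$ does not change when we set these variables to $0$.
  Hence the two rows are equal.

  Conversely, take a table that satisfies (T2) and (T3), and let $f$ be
  its function. Let $t_G$ be the maximum of the numeral $\kappa(G)$ and
  of the levels $\alpha+\nu(G,\alpha)$ with a finite coefficient. Call a
  list $\beta_1\dots\beta_r$ of distinct variables admissible if
  $\nu(\{\beta_1,\dots,\beta_i\},\beta_i)\ge0$ for all $i$. Let $l$ be
  the maximum, over all admissible lists, of
  \[ t_{\{\beta_1,\dots,\beta_r\}}\lhd\beta_1\dots\beta_r. \]
  Let $\xi$ have support $H$, so that $f(\xi)=t_H(\xi)$. A guard
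  $\beta_i$ contributes to the value of this term only if
  $\beta_1,\dots,\beta_i\in H$. In this case $\nu(H,\beta_i)\ge0$ by
  (T2), so $\xi(\beta_i)\le f(\xi)$. A guarded level $t_G$ contributes
  only if $G\sle H$, and then $t_G\le t_H$. Hence $l(\xi)\le f(\xi)$.
  Now take a longest admissible list of elements of $H$, and let $G$ be
  its set of elements. The hypothesis of (T3) holds, so
  $f(\xi)\le t_G(\xi)\le l(\xi)$.\qed
\end{proof}

For instance, $\min(\alpha,1)$ has a table, which violates (T3) for
$G=\emptyset$ and $H=\{\alpha\}$.

\section{Drafts for level equations}\label{sec-drafts}

We now show that drafts can express every system, although their holes
are anonymous. We represent a level $l$ by a term of type $\U l$, using
the following library $\Delta_0$:
\[\begin{array}{l@{\qquad}l}
  \cst{Z}:\U0 &
  \cst{M}[\delta\delta']:\U\delta\to\U\delta'\to\U(\max(\delta,\delta'))\\
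  \cst{S}[\delta]:\U\delta\to\U(\delta+1) &
  \cst{I}[\delta\delta']:\U\delta\to\U\delta'\to\U(\imax(\delta,\delta'))\\
  \cst{E}[\delta]:\U\delta\to\U\delta\to\U0
\end{array}\]
For each unknown $X$ of arity $r$, we add the axiom
\[ \cst{X}[\delta_1\dots\delta_r]:\U\delta_1\to\dots\to\U\delta_r\to\U\hole. \]
Filling these holes is the same as assigning levels to the unknowns.
When we write one of these constants without brackets, all its level
arguments are holes.

In a context with a variable $A_\alpha:\U\alpha$ for each level variable
$\alpha$, we translate an expression $e$ to a term $\hat e$ by replacing
$\alpha$, $0$, $+1$, $\max$, $\imax$ and $X$ with $A_\alpha$, $\cst Z$,
$\cst S$, $\cst M$, $\cst I$ and $\cst X$. More generally, any term
variable of type $\U l$ may be used in an expression, where it stands
for $l$. Fix an assignment of the unknowns. By induction on $e$, there
is exactly one way, modulo $\simeq$, to fill the holes of $\hat e$ so
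that it is typable, and its type is then $\U e$. We define
\[ \langle e_1=e_1',\dots,e_r=e_r'\rangle=
   (\lambda z_1\!:\!\U0,\dots,\lambda z_r\!:\!\U0,\U0)\,
   (\cst E\,\hat e_1\,\hat e_1')\dots(\cst E\,\hat e_r\,\hat e_r'). \]
This term reduces to $\U0$, and it can be made typable iff the equations
hold.

\begin{lemma}\label{lem-drafts}
  From a system, one can compute in polynomial time a draft without
  erased parameter lists whose completions correspond, modulo $\simeq$,
  to the solutions of the system. For a first-order system, the draft
  can be taken to be $\Delta_0$ followed by a single declaration.
\end{lemma}

\begin{proof}
  Take $\Delta_0$, the axioms for the unknowns, and
  $\cst{test}[\vec\alpha]:\Pi\vec A\!:\!\U\vec\alpha,
  \langle e_1=e_1',\dots,e_r=e_r'\rangle$. In the first-order case,
  represent each unknown by a variable of type $\U\hole$ bound in the
  type of $\cst{test}$, instead of by an axiom.\qed
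\end{proof}

\section{Undecidability of reconstruction}\label{sec-undec}

For finite sets of variables $V$ and $V'$, a level map
$\tau:\bN^V\to\bN^{V'}$ is a family $(\tau^g)_{g\in V'}$ of levels over
$V$. The arguments of an occurrence of a constant form such a map. The
support of $\tau(\xi)$ depends only on the support of $\xi$. We first
show that level maps between spaces of unknown dimension can express a
non-linear relation.

\begin{lemma}\label{lem-chain}
  Let $a,b,K,L\in\bN$ with $a\ge1$. Then
  \[ L\le b\,(1+\lfloor K/a\rfloor) \]
  iff there are a number $N$, finite sets $V_c$ and $V_d$, levels $x$
  and $y$ over $V_d$, and level maps
  \[ \tau_1,\tau_2:\bN^{V_c}\to\bN^{V_d},\qquad
     \varphi,\psi:\bN\to\bN^{V_c},\qquad \chi:\bN\to\bN^{V_d} \]
  such that, with $o=\varphi(1)$ and $p=\psi(1)$:
  \begin{description}
  \item[(C1)] $x\le y\le x+K$;
  \item[(C2)] $(y\circ\tau_2)+a\le\max(y\circ\tau_1,N)$;
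  \item[(C3)] $\varphi(1+N)=\psi(1+N)$;
  \item[(C4)] $\chi(1)=\tau_2(p)$ and $\chi(1+b)=\tau_1(p)$;
  \item[(C5)] $x(\tau_1(o))\le1$, $x(\tau_2(o))\le1$ and
    $1+L\le x(\tau_1(p))$.
  \end{description}
\end{lemma}

\begin{proof}
  Assume the inequality, and let $m=\lfloor K/a\rfloor$. Take
  $V_d=\{g_0,\dots,g_m\}$, $V_c=\{h_0,\dots,h_m\}$ and
  $N=1+(m+1)(a+b)$. Writing $h_{m+1}$ for the numeral $1$, take
  \begin{gather*}
    x=\max\nolimits_i g_i,\qquad y=\max\nolimits_i(g_i+ia),\qquad
    \tau_1^{g_i}=h_i,\qquad \tau_2^{g_i}=h_{i+1},\\
    \varphi^{h_i}=\alpha,\qquad
    \psi^{h_i}=\max(\alpha,1+(m+1-i)b),\qquad
    \chi^{g_i}=\alpha+(m-i)b.
  \end{gather*}
  (C1) holds since $ma\le K$. The left-hand side of (C2) is the maximum
  of the levels $h_{i+1}+(i+1)a$. Those with $i<m$ occur in
  $y\circ\tau_1$, and the last one is at most $N$. In (C3), all the
  components of both sides are $1+N$. Finally, $o(h_i)=1$ and
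  $p(h_i)=1+(m+1-i)b$, which gives (C4) and (C5).

  \smallskip
  Conversely, assume (C1)--(C5). We first fix the supports. By (C3), the
  valuations $o$ and $p$ have the same support $H$. By (C4), $\tau_1(p)$
  and $\tau_2(p)$ have the same support $G$, which is therefore also the
  support of $\tau_1(o)$ and $\tau_2(o)$.

  Next we describe the relevant rows. Let
  $J=\{g\mid\nu_x(G,g)\ge0\}\sle G$. For $g\in J$ and $j\in\{1,2\}$,
  (C5) gives
  \[ 1\le\tau_j^g(o)\le\tau_j^g(o)+\nu_x(G,g)\le x(\tau_j(o))\le1. \]
  So $\nu_x(G,g)=0$ and $\tau_j^g(o)=1$. The row $H$ of $\tau_j^g$
  therefore has $\kappa=1$ and, by (T1), all its finite coefficients are
  $0$. Let $S_j(g)\sle H$ be the set of variables with a finite
  coefficient in this row, and let
  \[ r_j(g)=\tau_j^g(p)=\max(\{1\}\cup\{p(h)\mid h\in S_j(g)\}). \]
  Let also $w(g)=\nu_y(G,g)$. By (C1), $0\le w(g)\le K$ for $g\in J$,
  and $w(g)=-\infty$ for $g\notin J$. We now have two facts about every
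  $g\in J$.
  \begin{enumerate}
  \item[(i)] $r_1(g)\le r_2(g)+b$. Indeed, on positive arguments,
    $\chi^g$ has the form $\max(\kappa,\alpha+\nu)$. So
    $\chi^g(1+b)\le\chi^g(1)+b$, and we apply (C4).
  \item[(ii)] If $h\in S_2(g)$, then there is $g'\in J$ with
    $h\in S_1(g')$ and $w(g')\ge w(g)+a$. Indeed, by \eqref{eq-comp},
    the coefficient of $h$ in the row $H$ of $y\circ\tau_j$ is
    $\max\{w(g')\mid g'\in J,\ h\in S_j(g')\}$. The numeral $N$ has no
    finite coefficient, so the claim follows from (C2).
  \end{enumerate}
  We prove, by induction on $K-w(g)$, that for all $g\in J$
  \[ r_1(g)\le1+b\,(1+\lfloor(K-w(g))/a\rfloor). \]
  If $S_2(g)$ is empty, then $r_2(g)=1$ and (i) concludes. Otherwise
  $r_2(g)=p(h)$ for some $h\in S_2(g)$. For $g'$ given by (ii), the
  induction hypothesis yields
  \[ r_2(g)\le r_1(g')\le1+b\,\lfloor(K-w(g))/a\rfloor, \]
  and (i) concludes again.

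  Finally, $\kappa_x(G)\le x(\tau_1(o))\le1$. So $x(\tau_1(p))$ is at
  most the maximum of $1$ and of the numbers $r_1(g)$ for $g\in J$. By
  (C5), $1+L\le1+b\,(1+\lfloor K/a\rfloor)$.\qed
\end{proof}

We use the Davis--Putnam--Robinson--Matiyasevich theorem
\cite{matiyasevich93} in the following form. There is a finite set $P$
of equations of the forms $u=1$, $u+v=w$ and $uv=w$, with a
distinguished variable $u_0$, such that it is undecidable, given $n$,
whether $P$ has a solution in $\bN$ with $u_0=n$.

\begin{theorem}\label{th-undec}
  Level reconstruction in the core calculus is undecidable. This already
  holds for a family of drafts that contain only axioms and differ only
  in one numeral.
\end{theorem}

\begin{proof}
  We build a draft that has a completion iff $P$ has a solution with
  $u_0=n$.

  \smallskip\noindent\textbf{Numbers and sums.}
  For each variable $u$ of $P$, take a unary unknown $X_u$ with the
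  equation $X_u(\alpha+1)=X_u(\alpha)+1$. Its solutions are the levels
  equivalent to $\alpha+k$ for some $k\in\bN$, and we regard $k$ as the
  value of $u$. We write $e+u$ for the expression $X_u(e)$, and $u$ for
  $X_u(0)$. By iteration, $e+a$ is an expression whenever $a$ is a sum
  of variables and numerals. So $u_0=n$ and the linear equations of $P$
  form a system of level equations. Our draft begins with the draft that
  Lemma~\ref{lem-drafts} gives for this system.

  \smallskip\noindent\textbf{Products.}
  Write $R(a,K,b,L)$ for the inequality of Lemma~\ref{lem-chain}. In
  $\bN$, we have
  \[ w\le uv\iff R(1,u,v,w+v),\qquad
     uv\le w\iff R(v+1,w+u,1,u+1). \]
  It is therefore enough to express $R(a,K,b,L)$ when its arguments are
  sums of variables and numerals, and $a$ contains the summand $1$. For
  each such condition, we add a fresh variable $N$, treated as above,
  and six new axioms. To write them, we use two kinds of blocks of
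  variable declarations:
  \[ D=(A:\U\hole,\ B:\U\hole,\ z:\cst d[*]\,A\,B),\qquad
     C=(D_1,\ D_2,\ z':\cst c[*]\,D_1\,D_2). \]
  Each copy of a block has its own variables, marked with the same
  indices as the block, and its own holes. In argument position, a block
  stands for the list of its variables. The axioms are:
  \[\begin{array}{r@{\;:\;}l}
    \cst d[*] & \Pi A\!:\!\U\hole,\Pi B\!:\!\U\hole,\ \langle A\le B,\ B\le A+K\rangle\\[1mm]
    \cst c[*] & \Pi D_1,\Pi D_2,\ \langle B_2+a\le\max(B_1,N)\rangle\\[1mm]
    \cst f[\alpha] & \U\alpha\to\Pi C,\ \U0\\
    \cst g[\alpha] & \U\alpha\to\Pi C,\ \U0\\
    \cst h[\alpha] & \U\alpha\to\Pi D,\ \U0\\[1mm]
    \cst{top} & \Pi C^o,\Pi C^p,\Pi C^q,\
      \cst f[\hole]\,\hat1\,C^o\to\cst g[\hole]\,\hat1\,C^p\to{}\\
    \multicolumn{1}{r}{} &
      \cst f[\hole]\,(\widehat{1+N})\,C^q\to\cst g[\hole]\,(\widehat{1+N})\,C^q\to{}\\
    \multicolumn{1}{r}{} &
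      \cst h[\hole]\,\hat1\,D_2^p\to\cst h[\hole]\,(\widehat{1+b})\,D_1^p\to{}\\
    \multicolumn{1}{r}{} &
      \langle A_1^o\le1,\ A_2^o\le1,\ 1+L\le A_1^p\rangle
  \end{array}\]

  \smallskip\noindent\textbf{Correctness.}
  Fix the values of the variables. We check that the six axioms can be
  completed iff there are sets, levels and maps satisfying (C1)--(C5).
  The sets $V_d$ and $V_c$ are the parameter lists of $\cst d$ and
  $\cst c$. The levels $x$ and $y$ are those of $A$ and $B$ in the
  declaration of $\cst d$. This declaration can be completed iff (C1)
  holds, and its type is then convertible to $\U x\to\U y\to\U0$.

  Define the map of a $D$-block to be the list of arguments of its
  $\cst d$, and the map of a $C$-block to be the list of arguments of
  its $\cst c$. A $D$-block with map $\sigma$ is well-formed iff the
  levels of its $A$ and $B$ are $x\circ\sigma$ and $y\circ\sigma$.
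  Since $\cst d$ is an axiom, $\cst d[\sigma]\,A\,B$ and
  $\cst d[\sigma']\,A\,B$ are convertible iff $\sigma$ and $\sigma'$ are
  equivalent in every component. So a $D$-block can be passed where
  another one is expected iff their maps are equivalent.

  Let $\tau_1$ and $\tau_2$ be the maps of the two blocks in the
  declaration of $\cst c$. This declaration can be completed iff (C2)
  holds. A $C$-block with map $\sigma$ is well-formed iff its $D$-blocks
  are well-formed and have the maps $\tau_1\circ\sigma$ and
  $\tau_2\circ\sigma$. Since $\cst c$ is an axiom, a $C$-block can also
  be passed for another one iff their maps are equivalent.

  Let $\varphi$, $\psi$ and $\chi$ be the maps of the blocks in the
  declarations of $\cst f$, $\cst g$ and $\cst h$. They can be chosen
  freely. In the type of $\cst{top}$, the first line forces the maps of
  $C^o$ and $C^p$ to be $o=\varphi(1)$ and $p=\psi(1)$. The second line
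  can be completed iff (C3) holds, the third iff (C4) holds, and the
  last iff (C5) holds.

  The variable $N$ is not constrained elsewhere. By
  Lemma~\ref{lem-chain}, the whole draft therefore has a completion iff
  $P$ has a solution with $u_0=n$.\qed
\end{proof}

The completions built in this proof do not use $\imax$, and the sort of
a product is never compared with another level. So the same proof, with
$\cst I$ removed, applies to the predicative calculus in which levels
have no $\imax$ and products are typed with $\max$.

\section{Complexity of level equations}

The previous section relies on parameter lists of unknown length. When
all arities are known, the unknowns have finitely many table entries, and
Theorem~\ref{th-tables} says which values they can take.

\begin{theorem}\label{th-complexity}
  \begin{enumerate}
  \item Equivalence of levels is coNP-complete.
  \item Solvability of first-order systems is \EXP-complete. A system of
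    size $s$ with $n\ge1$ level variables and $k\ge1$ unknowns can be
    decided in time $2^{O(kn)}s^{O(1)}$.
  \item Solvability of arbitrary systems is \NEXP-complete.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The full proof follows the references, and we only outline it here.
  Once the zero sets of the unknowns are fixed, a first-order system
  becomes a set of constraints on table entries that is closed under
  maximum. Its greatest bounded solution is found by a decreasing
  iteration. An arbitrary system becomes an integer linear program after
  exponentially many guesses. For the lower bounds, guards turn levels
  into Boolean functions, and an upper bound on an unknown restricts the
  variables it may depend on. This is enough to encode Datalog programs.
  Applying an unknown to another unknown adds negation.\qed
\end{proof}

By Lemma~\ref{lem-drafts}, filling the holes of a single declaration
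over the fixed library $\Delta_0$ is \EXP-hard. By the time hierarchy
theorem, no complete algorithm for this task runs in polynomial time.

\section{Reconstruction with known parameters for axioms}\label{sec-dec}

For definitions, the number of parameters can be read off the draft. The
reason is that $\imax$ can switch a level off, so that finitely many
instances can be merged into one.

\begin{lemma}\label{lem-arity}
  Let $d$ be a definition whose parameter list is erased in a draft.
  Suppose that in some completion the occurrences of $d$ lie in
  declarations with $n_1,\dots,n_r$ parameters, one number for each
  occurrence. Then there is a completion in which $d$ has
  $\sum_j(n_j+1)$ parameters and all the other parameter lists are
  unchanged.
\end{lemma}

\begin{proof}
  Let $\tau_j$ be the substitution applied to the parameters of $d$ at
  its $j$-th occurrence. As new parameters, take for each $j$ a variable
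  $z_j$ and a private copy of the $n_j$ parameters in scope at that
  occurrence. For an old parameter $\delta$, let $l_j$ be
  $\delta\tau_j$ written with the $j$-th copy. Let $\delta\rho_j=l_j$ if
  $l_j$ vanishes at the zero valuation, and
  $\delta\rho_j=\imax(l_j,z_j)$ otherwise. Let
  $\delta\rho=\max_j\delta\rho_j$.

  Let $\iota_j$ send $z_j$ to $1$, the $j$-th copy to the original
  variables, and all the other new parameters to $0$. Then
  $\delta\rho_i\iota_j\simeq0$ for $i\ne j$. Moreover,
  $\delta\rho_j\iota_j\simeq\delta\tau_j$, because a level that is
  positive at the zero valuation is positive everywhere. Hence
  $\delta\rho\iota_j\simeq\delta\tau_j$.

  Now apply $\rho$ to the type and body of $d$, and use $\iota_j$ at its
  $j$-th occurrence. The result still matches the draft, in which the
  declaration of $d$ has no level variable. The new declaration of $d$
  is well-formed by (F1). The $\delta$-normal forms of the other
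  declarations are unchanged modulo $\simeq$, and do not mention $d$.
  So the new library is well-formed by (F4).\qed
\end{proof}

\begin{theorem}\label{th-dec}
  In the core calculus, level reconstruction is decidable for the drafts
  in which no axiom has an erased parameter list.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem-arity} to the definitions with an erased list,
  from the last to the first. This gives for each of them a number of
  parameters that can be computed from the draft, and that suffices if
  there is any completion. So we may assume that no list is erased.

  Replace each hole by $X(\vec\alpha)$, where $X$ is a fresh unknown and
  $\vec\alpha$ are the parameters of the enclosing declaration. Then run
  the checker of (F3), with level expressions in place of levels.
  Reduction does not inspect levels, so it commutes with every
  assignment of the unknowns. The checker only looks at levels when it
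  compares two normal forms of the same shape, and it fails if two
  corresponding levels are not equivalent. We replace this test by the
  following step: add the corresponding equations to a system $E$,
  initially empty, and fail if $E$ has no solution. This step is
  effective by Theorem~\ref{th-complexity}.

  By induction on the run, an assignment solves the current $E$ iff the
  ordinary checker, run on the library filled with this assignment,
  reaches the same point without failing. Since $E$ is always solvable,
  every term that we normalize has a typable instance, so its
  normalization terminates by (F2). The rest of the checker is a
  structural recursion. Hence the run terminates, and it succeeds iff
  the draft has a completion.\qed
\end{proof}

It follows from Theorems~\ref{th-undec} and~\ref{th-dec} that
Lemma~\ref{lem-arity} has no analogue for axioms. No computable function
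of a draft bounds the number of parameters that its axioms need, since
otherwise we could try all the lists up to that bound.

\section{Absence of principal solutions}

The algorithm of Theorem~\ref{th-dec} keeps the equations of the whole
library. One would prefer to solve each declaration once, keeping a most
general solution or finitely many candidates. This is not possible.

Consider the inequation $X\le\max(Y,2)$. A unifier is a pair
$\theta=(x,y)$ of levels, over any variables, with $x\le\max(y,2)$. Its
instances are the pairs equivalent to $(x\rho,y\rho)$ for some
substitution $\rho$. A set of unifiers is complete if every unifier is
an instance of one of its elements.

\begin{theorem}\label{th-zero}
  The inequation $X\le\max(Y,2)$ has no minimal complete set of
  unifiers, and hence no finite one. So unification of Lean levels has
  type zero.
\end{theorem}

\begin{proof}
  For $V=\{\alpha_1,\dots,\alpha_n\}$, the pair
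  $\sigma_n=(2\lhd\alpha_1\dots\alpha_n,\ \max_i\alpha_i)$ is a unifier.
  We claim that if it is an instance of a unifier $\theta=(x,y)$ under
  $\rho$, then $\theta$ has at least $n$ variables. We may assume that
  $\rho$ maps to levels over $V$. For $G\sle V$, let $\zeta$ be the
  valuation $\beta\mapsto(\beta\rho)(1_G)$, and let $G'$ be its support.
  We have $y(\zeta)\le1$, and $\nu_x\le\nu_y$ since $x\le\max(y,2)$.
  So $x(\zeta)\ge2$ iff $\kappa_x(G')\ge2$, which depends only on $G'$.
  Now $x(\zeta)=2$ for $G=V$, and $x(\zeta)\le1$ for $G=V-\{\alpha_i\}$.
  So, for each $i$, there is a variable $\beta_i$ of $\theta$ such that
  $\beta_i\rho$ vanishes at $1_{V-\{\alpha_i\}}$ but not at $1_V$. Its
  zero set is $\{\alpha_i\}$, so the $\beta_i$ are distinct.

  A complete set contains some $\theta$ that has $(0,0)$ as an instance.
  By monotonicity, $\theta$ vanishes at the zero valuation. Take $n$
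  greater than its number of variables, and let $\theta'$ be the
  componentwise maximum of $\theta$ and $\sigma_n$, on disjoint
  variables. This is a unifier. Setting either group of variables to $0$
  shows that both $\theta$ and $\sigma_n$ are instances of $\theta'$.
  By the claim, $\theta'$ is not an instance of $\theta$, so it is an
  instance of another element of the set. Therefore the set remains
  complete without $\theta$.\qed
\end{proof}

\section{Related work}

In \cite{harper91}, Harper and Pollack showed how to check terms with
anonymous universes and universe-polymorphic definitions by collecting
constraints on levels. The proof of Theorem~\ref{th-dec} uses their
method, including the satisfiability test before normalization. In
\cite{sozeau14}, Sozeau and Tabareau designed Rocq's universe
polymorphism. In both works, a constant may keep unsolved constraints,
which Lean does not allow.

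In \cite{thire20}, Thir\'e developed Universo, which assigns numerical
levels to a Dedukti library with an SMT solver. In \cite{felicissimo24},
Felicissimo and Blanqui elaborated libraries to a predicative calculus
with polymorphic constants. For levels without $\imax$, they
characterized the single equations that have a most general unifier and
gave a partial unification algorithm. Equations without a most general
unifier are also discussed in \cite{bezem23}. Theorem~\ref{th-zero} is a
stronger failure, for levels with $\imax$.

In \cite{bezem08}, Bezem, Nieuwenhuis and Rodr\'iguez-Carbonell studied
constraints built from maximum and offsets over the integers, and in
\cite{bezem22}, Bezem and Coquand applied related methods to universe
levels. Our exponential-time algorithm applies the small-solution
argument and the decreasing iteration for these constraints to table
entries.

In \cite{geran26}, G\'eran gave a canonical form for levels with
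$\imax$, which Blanqui and Vaishnav use in \cite{blanqui26}. Our tables
are essentially this canonical form arranged by support. G\'eran
observed that some maxima of his sublevels are not equivalent to any
level \cite{geran23}, and Theorem~\ref{th-tables} determines which are.

In \cite{pfenning93}, Pfenning proved, after Boehm, that partial type
reconstruction for system F is undecidable. There, the missing
annotations are types, whereas here every term and type is known up to
its levels. The idea of forcing a finite chain by comparing an unknown
object with a shifted copy of itself appears in Narendran's work on
linear equations over polynomial semirings \cite{narendran96}. In
Lemma~\ref{lem-chain}, the chain is a list of level parameters.

To our knowledge, the decidability of reconstruction with Lean's levels
and the complexity of unification with $\imax$ had not been settled. The
first item of Theorem~\ref{th-complexity} is much easier and may be
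folklore.

\section{Conclusion and future work}

We proved that no algorithm completes all partially annotated libraries
of Lean's core calculus, and that one exists as soon as the parameter
lists of the axioms are supplied. In this calculus, a translation tool
therefore needs only this information from its user in order to be
complete. The remaining equations are hard in the worst case, but
first-order systems can be decided in polynomial time when the numbers
of level variables and unknowns are bounded.

Our undecidability proof uses some given annotations, such as the single
parameter of $\cst h$. We do not know whether reconstruction is
decidable when every level and every parameter list is erased. We also
did not treat inductive types. In conversion, their type formers are
compared as axioms are, so we expect their parameter lists to play the
same role. Extending Theorem~\ref{th-dec} to the calculus Lean$^-$
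considered in \cite{blanqui26} would require analogues of (F1)--(F4) for
that calculus.

\newpage
\noindent{\bf Proof of Theorem~\ref{th-complexity}, upper bounds:}

\begin{proof}
  \textbf{Equivalence.} Two levels are not equivalent iff their tables
  differ in some row, and a given row is computed in polynomial time.

  \smallskip\noindent\textbf{First-order systems.}
  For each unknown, choose a zero set, or choose that it never vanishes.
  We try all the $(2^n+1)^k$ choices. A choice determines, for every
  subexpression and every $G$, whether its row $G$ is null. Each $\imax$
  then acts on each row either as $0$ or as $\max$.

  Regard the $M=k\,2^n(n+1)$ table entries of the unknowns as variables
  ranging over $\bN\cup\{-\infty\}$. Call atom a constraint
  \[ u+a\le\max(u_1+a_1,\dots,u_r+a_r), \]
  where $r\ge0$, each of $u,u_1,\dots,u_r$ is an entry or the number
  $0$, and the offsets are natural numbers. By the rules of
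  Section~\ref{sec-tables}, every entry of the table of an expression is
  a maximum of terms $u+a$ with $a\le s$. So the equations amount to a
  set of atoms with offsets at most $s$. The same holds for (T1), (T2),
  the conditions $0\le\kappa(G)$, and the conditions $\kappa(G)\le0$ or
  $1\le\kappa(G)$ that express our choice. Condition (T3) is a set of
  constraints
  \begin{equation}\label{eq-t3}
    u\le u'\quad\text{or one of }u_1,\dots,u_r\text{ is finite}.
  \end{equation}
  By Theorem~\ref{th-tables}, the system has a solution that respects
  the choice iff all these constraints can be satisfied. Their total
  size is $2^{O(n)}s^{O(1)}$.

  Given a satisfying vector, sort its finite values together with $0$,
  and shrink to $s+1$ every larger gap between consecutive values. Each
  difference between two values is either unchanged, or keeps its sign
  and has absolute value greater than $s$ both before and after. So all
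  the constraints still hold, and we may look only for vectors with
  entries at most $B=M(s+1)$. For these vectors, \eqref{eq-t3} is
  equivalent to the atom $u\le\max(u',u_1+B,\dots,u_r+B)$.

  Start with all entries equal to $B$. While some atom is violated,
  reject the choice if its $u$ is the number $0$, and otherwise lower
  $u$ by one, where $0$ is lowered to $-\infty$. Right-hand sides are
  monotone, so the current vector stays above every satisfying vector
  bounded by $B$. Rejection is therefore correct, and the loop ends
  after at most $M(B+1)$ decrements. The total time is
  $(2^n+1)^k\,2^{O(n)}s^{O(1)}$.

  \smallskip\noindent\textbf{Arbitrary systems.}
  Introduce a table of variables for each unknown, over its formal
  parameters, and for each subexpression, over the level variables of
  the system. This makes $2^{O(s)}$ entries. By Theorem~\ref{th-tables},
  the system is solvable iff these tables can be filled so that those of
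  the unknowns satisfy (T1)--(T3), those of the subexpressions obey the
  rules of Section~\ref{sec-tables} and \eqref{eq-comp}, and both sides
  of each equation have the same table. Guess which entries are
  $-\infty$, which entries $\kappa(G)$ are $0$, and which argument
  attains each maximum. What remains is a set of linear inequalities
  over $\bN$ of size $2^{O(s)}$. Feasibility of such a set is in NP
  \cite{papadimitriou81}, which gives the bound.\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th-complexity}, lower bounds:}

\begin{proof}
  \textbf{Boolean functions as levels.}
  Fix a non-empty finite set of Boolean variables. For each of them,
  $p$, take two level variables $p^0$ and $p^1$. For an assignment $b$
  of some of the Boolean variables, let $\bar b$ be the list of the
  variables $p^{b(p)}$. For a total $b$, let $\xi_b=1_{\bar b}$. Let $W$
  be the maximum of $1$ and all the $p^i$, and let $\vec\gamma$ be the
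  list of the levels $\max(p^0,p^1)$. We write
  $e\Rightarrow e_1,\dots,e_r$ for the inequation
  \[ e\lhd\vec\gamma\ \le\
     \max\bigl(W,\ \max\nolimits_p(2\lhd p^0p^1),\ e_1,\dots,e_r\bigr). \]
  Say that a level $l$ represents a Boolean function $f$ if
  $l\le\max(2,W)$ and, whenever $\xi$ has the same support as $\xi_b$,
  we have $l(\xi)\ge2$ if $f(b)$ is true, and $l(\xi)\le W(\xi)$ if it
  is false. The level $2\lhd\bar b$ represents the conjunction of the
  literals of $b$. So, if $f$ is a function of the variables in a set
  $D$, it is represented by
  \[ [f]=\max\{2\lhd\bar b\mid b\in\{0,1\}^D,\ f(b)\text{ is true}\}. \]
  We use the following two facts.
  \begin{enumerate}
  \item[(a)] If $l\Rightarrow l_1,\dots,l_r$ holds and $l(\xi_b)\ge2$,
    then $l_i(\xi_b)\ge2$ for some $i$. Indeed, at $\xi_b$, the guards
    $\vec\gamma$ are all $1$, and the first two arguments of the maximum
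    are at most $1$.
  \item[(b)] If $l,l_1,\dots,l_r$ represent $f,f_1,\dots,f_r$, and $f$
    implies $f_1\vee\dots\vee f_r$, then $l\Rightarrow l_1,\dots,l_r$
    holds. Indeed, the left-hand side is at most $\max(2,W)$ and the
    right-hand side is at least $W$. So it suffices that, at each $\xi$,
    the former be at most $W$ or the latter at least $2$. If $p^0$ and
    $p^1$ are both $0$ for some $p$, the left-hand side is at most $W$.
    If they are both positive for some $p$, the right-hand side is at
    least $2$. Otherwise, $\xi$ has the support of some $\xi_b$. Then
    the left-hand side is at most $W$ if $f(b)$ is false, and the
    right-hand side is at least $2$ if it is true.
  \end{enumerate}

  \smallskip\noindent\textbf{Equivalence.}
  By (a) and (b), a formula in disjunctive normal form, with disjuncts
  given by partial assignments $b_1,\dots,b_r$, is a tautology iff
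  $2\Rightarrow2\lhd\bar b_1,\dots,2\lhd\bar b_r$ holds. This gives
  coNP-hardness.

  \smallskip\noindent\textbf{Dependency formulas.}
  A dependency formula consists of universal Boolean variables,
  existential variables $y_1,\dots,y_k$, a set $D_j$ of universal
  variables for each $y_j$, and a set of clauses. It is true if there
  are functions $f_j:\{0,1\}^{D_j}\to\{0,1\}$ that satisfy the clauses
  under every assignment of the universal variables. Deciding this is
  \NEXP-complete \cite{peterson01} (an arbitrary matrix is put in
  clausal form with additional existential variables). Call a formula
  simple if each clause has at most one negated existential variable.

  The truth of simple formulas is \EXP-hard. To see this, recall that it
  is \EXP-complete to decide whether a Datalog program over the domain
  $\{0,1\}$ derives a nullary goal \cite{dantsin01}. As universal
  variables, take the variables $\vec w$ of the program and new
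  variables $z_1,z_2,\dots$ up to the greatest arity. Take an
  existential variable $y_Q$ depending on $z_1,\dots,z_r$ for each
  predicate $Q$ of arity $r$, a variable $y_A$ depending on $\vec w$ for
  each atom $A$ of the program, and a variable $e_{i,t}$ depending on
  all universal variables for each $z_i$ and each argument $t$. Take the
  following clauses, simplified when $t$ is a constant:
  \begin{itemize}
  \item $\neg e_{i,t}\vee z_i\vee t$ and
    $\neg e_{i,t}\vee\neg z_i\vee\neg t$;
  \item $\neg y_A\vee y_Q\vee\bigvee_i e_{i,t_i}$ and
    $\neg y_Q\vee y_A\vee\bigvee_i e_{i,t_i}$, for each atom
    $A=Q(\vec t)$;
  \item $\neg y_A\vee y_{A_1}\vee\dots\vee y_{A_m}$, for each rule
    $A\leftarrow A_1,\dots,A_m$;
  \item $y_Q$, for the goal $Q$.
  \end{itemize}
  The first two groups can be satisfied iff $y_A$ is the value of $y_Q$
  at the arguments of $A$. The last two then say that the tuples on
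  which the $y_Q$ are false form a model of the program that omits the
  goal. So the formula is true iff the goal is not derivable, and \EXP\
  is closed under complement.

  \smallskip\noindent\textbf{First-order systems.}
  Given a simple formula, which we may assume to have a universal
  variable, take an unknown $X_j$ for each $y_j$, with the constraint
  \begin{equation}\label{eq-dep}
    X_j\le\max(\{2\}\cup\{p^0,p^1\mid p\in D_j\}).
  \end{equation}
  For each clause, add a constraint $e\Rightarrow e_1,\dots,e_r$. Here
  $e$ is $X_j$ if the clause contains $\neg y_j$, and is $2$ if it has
  no negated existential variable. The $e_i$ are the unknowns of its
  positive existential literals, together with $2\lhd p^1$ for each of
  its literals $p$, and $2\lhd p^0$ for each of its literals $\neg p$.

  If functions $f_j$ make the formula true, then $X_j=[f_j]$ is a
  solution by (b). Conversely, given a solution, let $f_j(b)$ be true
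  iff $X_j(\xi_b)\ge2$. By \eqref{eq-dep} and Lemma~\ref{lem-live}(b),
  no variable $p^i$ with $p\notin D_j$ is ever live in $X_j$. By
  Lemma~\ref{lem-live}(a), $f_j$ depends only on $D_j$. The clauses hold
  by (a). Hence solvability is \EXP-hard.

  \smallskip\noindent\textbf{Arbitrary systems.}
  Given any dependency formula, replace each literal $\neg y_j$ by a new
  existential variable $y_j'$ with the same set $D_j$. The new formula
  is simple. The original one is true iff the new one can be made true
  with $y_j$ and $y_j'$ never both true. Take the above system for the
  new formula, with unknowns $X_j$ and $X_j'$ over the level variables
  $\vec\alpha$. For each $j$, add an unknown $F_j$ with one more
  argument, and the constraints
  \[ X_j\Rightarrow F_j(\vec\alpha,2)\qquad\text{and}\qquad
     F_j(\vec\alpha,X_j')\Rightarrow0. \]
  In a solution, suppose that $X_j$ and $X_j'$ are both at least $2$ at
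  $\xi_b$. By (a) and monotonicity,
  $F_j(\vec\alpha,X_j')\ge F_j(\vec\alpha,2)\ge2$ at $\xi_b$, which
  contradicts (a) for the second constraint. So a solution makes the
  original formula true.

  Conversely, given functions $f_j$ for the original formula, take
  $X_j=[f_j]$, $X_j'=[\neg f_j]$ and
  \[ F_j(\vec\alpha,\delta)=
     \max\{\delta\lhd\bar b\mid b\in\{0,1\}^{D_j},\ f_j(b)\text{ is true}\}. \]
  Then $F_j(\vec\alpha,2)=[f_j]$. Moreover, $F_j(\vec\alpha,X_j')$
  represents the false function. Indeed, it is at most $\max(2,W)$ and,
  at a valuation with the support of $\xi_b$, either all its guards fail
  or $X_j'\le W$. By (b), this is a solution. Hence solvability is
  \NEXP-hard.\qed
\end{proof}

\end{document}
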